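# Dimension-Free Wasserstein Guarantees for Score-Based Generative Models from the Training Loss Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models (SGMs) are trained to make the score error small under the noised data. Existing dimension-free bounds on the effect of this error in the 2-Wasserstein distance require more: either accuracy along the sampler's own iterates, or a Lipschitz bound on the network. We remove both requirements. Let $\mathcal E^2$ be the likelihood-weighted excess training loss of an arbitrary measurable network. For $m_0$-strongly log-concave data and a general class of forward processes, we give a polynomial-time sampler with error $O((\mathcal E+\epsilon)/\sqrt{m_0})$ in every dimension, provided that $\mathcal E^2$ is below $2\log 2$ by a fixed margin. The result extends to Lipschitz perturbations of the log-density. The linear dependence on $\mathcal E$ is optimal, and exact simulation of the learned reverse process can be worse by a factor $\sqrt d$. The threshold is sharp: at $2\log2$, every sampler can be forced to have error of order $\sqrt d$. Beyond the threshold, a single data point reduces the dependence on dimension from $\sqrt d$ to $\log d$. Our main tool is a self-correction algorithm for vector-valued Lipschitz maps on Gaussian space.

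## 1 Introduction

A diffusion model generates data by undoing a process that turns data into noise (Ho et al., 2020). In the formulation of Song et al. (2021), the forward process in $\mathbb R^d$ solves the stochastic differential equation (SDE)
$$d\mathbf x_t=-f(t)\mathbf x_t\,dt+g(t)\,d\mathbf B_t,\qquad \mathbf x_0\sim p_0, \tag{1.1}$$
where $f$ and $g$ are continuous and nonnegative. Reversing it requires the score $\nabla\log p_t$, where $p_t$ is the density of $\mathbf x_t$. A network $s_\theta$ is fitted to this score by denoising score matching. With the likelihood weighting $g^2$, the population objective exceeds its minimum by
$$\mathcal E^2:=\int_0^T g(t)^2\,\mathbb E\|s_\theta(\mathbf x_t,t)-\nabla\log p_t(\mathbf x_t)\|^2\,dt. \tag{1.2}$$

Gao, Nguyen and Zhu (2025) proved guarantees in the 2-Wasserstein distance $\mathcal W_2$ for the class (1.1) when $p_0$ is smooth and strongly log-concave. In their bounds for variance preserving models, a score error $M$ contributes $O(M)$, with no factor of the dimension. However, $M$ is measured at the iterates of the sampler, which training never sees. They remark that the error may be measured under $p_t$ if the network is Lipschitz. Later work has sharpened the discretization error and relaxed log-concavity, but its dimension-free score error terms still rest on one of these two hypotheses (see Koike, 2026, Section 2.2).

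For the usual samplers some such hypothesis is necessary. A network with small loss can send a small fraction of the trajectories to a distance $\sqrt d$ from the typical samples, where (1.2) says almost nothing about it. We ask whether a different, polynomial-time use of the same network can give a dimension-free guarantee from (1.2) alone.

**Our Contributions.**

- We construct a polynomial-time sampler with $\mathcal W_2$ error $O((\mathcal E+\epsilon)/\sqrt{m_0})$ whenever $\mathcal E^2$ is below $2\log2$ by a fixed margin (Theorem 1). The constant does not depend on $d$, even logarithmically. The network need only be measurable. The data need not be smooth and, with a larger constant, may be multimodal.

- We prove matching lower bounds (Proposition 3). The order $\mathcal E$ cannot be improved, and neither can the threshold $2\log2$, even with unlimited computation. The learned reverse SDE itself can have error of order $\mathcal E\sqrt d$.

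- For any finite loss, we show that one data point suffices to generate arbitrarily many samples with error logarithmic in $d$ (Theorem 4).

- These results rest on a self-correction theorem (Theorem 2). If an oracle is close to a 1-Lipschitz map $F:\mathbb R^n\to\mathbb R^d$ on more than half of Gaussian space, then polynomially many queries recover $F$ with dimension-free mean squared error.

The degree of our polynomial is large. The results determine what the training loss permits in polynomial time, and we do not propose the sampler for practical use.

### 1.1 Related Work

Wasserstein bounds under accuracy along the iterates include those of Gao, Nguyen and Zhu (2025), Gentiloni-Silveri and Ocello (2025), Arsenyan et al. (2025) and Koike (2026). Bounds under the forward marginals appear in Kwon et al. (2022), Beyler and Bach (2025), Stéphanovitch (2026) and Koike (2026). Their constants are exponential in an integrated one-sided Lipschitz constant of the network.

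Without regularity of the network, (1.2) controls total variation and KL divergence (Chen et al., 2023; Benton et al., 2024; Chen et al., 2026; Giapitzakis et al., 2026). Converting such bounds to $\mathcal W_2$ by projection costs the radius of the data, typically $\sqrt d$. Zhou (2026) shows that without projection the Wasserstein error can diverge at arbitrarily small loss. To our knowledge, no polynomial-time sampler was known to avoid these losses.

Self-correction by random self-reduction goes back to Blum et al. (1993). It is known for Boolean functions of low sensitivity (Gopalan et al., 2016), and Lange et al. (2026) give a local Gaussian corrector for real-valued Lipschitz functions. A vector-valued Lipschitz map can fluctuate by $\sqrt d$, so it calls for a different method. Etesami et al. (2020) find nearby points of a large set using a membership oracle, which we lack.

Several of our ingredients are borrowed. The Lipschitz dependence of the exact sampler on its noise is the synchronous coupling of Gao, Nguyen and Zhu (2025); see also Mikulincer and Shenfeld (2024). Choosing a matrix-valued control to annihilate a martingale is a device from stochastic localization (Eldan, 2013; Klartag, 2018). De et al. (2021) find influential directions from the gradient covariance of a smoothed function.

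**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\mathcal L(\cdot)$ for a law, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. For a vector-valued martingale $\mathcal M$, $\langle\mathcal M\rangle$ is the trace of its quadratic variation. Constants $c,C>0$ are absolute, and $c_\kappa,C_\kappa$ depend only on $\kappa$. Running times count real arithmetic, standard linear algebra and Gaussian draws.

## 2 Preliminaries on SDE-Based Diffusion Models

**Forward process.** Put $b(t)=e^{-\int_0^tf}$ and $v(t)=\int_0^t g^2/b^2$. Then $\mathbf x_t/b(t)$ has law $\pi_{v(t)}$, where $\pi_v=p_0*\mathcal N(0,vI_d)$.

**Score matching.** Define $s(x,v)=\nabla\log\pi_v(x)$ and $\hat s(x,v(t))=b(t)s_\theta(b(t)x,t)$. A change of variables gives
$$\mathcal E^2=\int_0^{v(T)}\mathbb E_{x\sim\pi_v}\|\hat s(x,v)-s(x,v)\|^2\,dv. \tag{2.1}$$
We can therefore treat all choices of $f$ and $g$ at once.

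**Discretization and algorithm.** Fix $\epsilon\in(0,1)$. With $m_0$ and $M_2$ as in Assumption 1 below, set
$$v_0=\frac{M_2^2}{\epsilon^2},\qquad v_{\min}=\frac{\epsilon^2}{m_0d},\qquad \eta=\frac{\epsilon^2}{d\,(1+\log(2v_0/v_{\min}))}.$$
Let $v_k=v_0(1+\eta)^{-k}$ and $\eta_k=v_{k-1}-v_k$, and let $K$ be the first index with $v_K\le v_{\min}$. The *base sampler* starts from $\mathbf y_0=\sqrt{v_0}\,\xi_0$ and iterates
$$\mathbf y_k=\mathbf y_{k-1}+\eta_k\hat s_k+\sqrt{\eta_k}\,\xi_k,\qquad \hat s_k=\hat s\big(\mathbf y_{k-1}+\sqrt{U_k}\,\zeta_k,\;v_{k-1}+U_k\big). \tag{2.2}$$
Here $\xi_k,\zeta_k\sim\mathcal N(0,I_d)$ and $U_k\sim\mathrm{Unif}[0,\eta_k]$ are independent. This is the Euler scheme with a randomized evaluation point, which lets the integral (2.1) control the error.

We generate each $U_k$ from one standard Gaussian variable. Then $\mathbf y_K$ is a deterministic function of a *seed* $z\sim\gamma$ in dimension $n=(2K+1)d+K$. Our sampler runs (2.2) on many correlated seeds and combines the outputs.

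## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The data density is proportional to $e^{-V-H}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is $m_0$-strongly convex and $H$ is $\ell$-Lipschitz. The sampler knows $m_0$, $\ell$ and a number $M_2\ge\max\{(\mathbb E\|\mathbf x_0\|^2)^{1/2},m_0^{-1/2}\}$.

**Assumption 2.** The network $s_\theta$ is measurable, $g>0$ on $(0,T]$, and $v(T)\ge2M_2^2/\epsilon^2$.

The last condition asks only that the forward process run long enough. The length scale in our bounds is
$$\Lambda:=\frac{3}{\sqrt{m_0}}\exp\Big(\frac{2\ell^2}{m_0}+\frac{8\ell}{\sqrt{m_0}}\Big).$$
It equals $3/\sqrt{m_0}$ for strongly log-concave data.

### 3.2 Main Result

**Theorem 1.** *Let $\kappa\in(0,1]$ and $0<\epsilon\le\sqrt{\kappa/6}$. Under Assumptions 1 and 2, if $\mathcal E^2\le2\log2-\kappa$, then the sampler constructed in Section 4 returns $\mathbf y$ with*
$$\mathcal W_2(\mathcal L(\mathbf y),p_0)\le C_\kappa\,\Lambda\,(\mathcal E+\epsilon).$$
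*It makes at most $C_\kappa d^{15}\epsilon^{-16}\,\mathrm{polylog}(dm_0M_2^2/\epsilon)$ network evaluations, and its running time is polynomial in this bound. It needs neither data nor the value of $\mathcal E$.*

With exact scores, the output of the base sampler is a Lipschitz function of the seed. The bound on the loss ensures that the learned output is close to this function for a majority of seeds. The next theorem repairs the remaining seeds.

**Theorem 2 (self-correction).** *Let $\kappa\in(0,\frac12]$, $\rho\ge1$ and $\beta\in(0,\frac12)$. Let $\hat F:\mathbb R^n\to\mathbb R^d$ be measurable with $\|\hat F\|\le\rho$. There is a randomized algorithm that, on input $z$, makes $C_\kappa n^7\,\mathrm{polylog}(n\rho/\beta)$ queries to $\hat F$ and returns $\tilde F(z)$ with the following property. For every 1-Lipschitz $F$ with $\|F\|\le\rho$ and $\gamma(\|\hat F-F\|\le1)\ge\frac12+\kappa$,*
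$$\mathbb E\|\tilde F(z)-F(z)\|^2\le C_\kappa\,\mathbb E\min\{\|\hat F(z)-F(z)\|^2,1\}+\beta,\qquad z\sim\gamma.$$
*Its running time is polynomial in $d$ and the query bound.*

### 3.3 Examples

Assumption 1 covers the smooth strongly log-concave class of Gao, Nguyen and Zhu (2025) and the restrictions of such laws to convex sets. It also covers Gaussian mixtures with a common covariance $\Sigma$ and means $\mu_i$, with $m_0=1/\|\Sigma\|$ and $\ell=\max_i\|\Sigma^{-1}(\mu_i-\mu_1)\|$.

Suppose the $L_2(p_t)$ score error is at most $M$ for every $t$, and take $v(T)=2v_0$. Then $\mathcal E^2\le M^2\int_0^Tg^2$, which gives Table 1.

| Forward process | $f$ | $g$ | $v(t)$ | Bound on $\mathcal E^2$ |
|---|---|---|---|---|
| Variance exploding | $0$ | $g$ | $\int_0^tg^2$ | $2v_0M^2$ |
| Variance preserving | $\beta(t)/2$ | $\sqrt{\beta(t)}$ | $e^{\int_0^t\beta}-1$ | $M^2\log(1+2v_0)$ |
| Constant coefficients | $\alpha$ | $\sigma$ | $\frac{\sigma^2}{2\alpha}(e^{2\alpha t}-1)$ | $\frac{\sigma^2M^2}{2\alpha}\log(1+\frac{4\alpha v_0}{\sigma^2})$ |

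*Table 1: The loss under a uniform score error $M$ at the forward marginals.*

For example, if $\Lambda=O(1)$ and $M_2=O(\sqrt d)$, then $M=O(\epsilon/\sqrt{\log(d/\epsilon)})$ gives accuracy $O(\epsilon)$ for every variance preserving schedule.

### 3.4 Discussions

Theorem 1 raises three questions. Is a new sampler needed? Can the error be of smaller order than $\mathcal E$? Can the threshold be raised? In the next result, a sampler may know the whole network and use unlimited computation, but it has no data.

**Proposition 3.** *Fix any $f$, $g$ and $T$. In each statement the targets are Gaussian and satisfy Assumption 1 with $m_0=1$ and $\ell=0$.*

*(a) Let $w\in(0,\frac12]$ and $d\ge C\log(1/w)$. There are a target $p_0$ and a Gaussian mixture $q$ such that the exact scores of $q$ have loss $\mathcal E^2\le4w$, while $\mathcal W_2(q,p_0)\ge\frac15\sqrt{wd}\ge\frac1{10}\mathcal E\sqrt d$.*

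*(b) For each $r>0$, one network has $\mathcal E\le r$ for two targets, and every sampler has error at least $r$ on one of them.*

*(c) One network has $\mathcal E^2\le2\log2$ for two targets with $M_2=\sqrt d$, and every sampler has error at least $\sqrt d/4$ on one of them.*

By (a), any method that converges to the distribution whose scores it is given loses a factor $\sqrt d$. This includes the reverse SDE and the probability flow ODE. By (c), at the threshold no sampler improves by more than a constant factor on returning the origin.

The obstruction in (c) is that the network is ambiguous between two targets. One data point largely resolves the ambiguity, whatever the size of the loss.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\epsilon=\frac12$, and let $E\ge1+\mathcal E^2$ be known. From one draw of $p_0$, independent of the network, one can compute a random seed $z_*$ with the following property. There is a sampler, using $z_*$ and the network, whose output satisfies*
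$$\mathcal W_2\big(\mathcal L(\mathbf y\mid z_*),p_0\big)\le\Lambda\,e^{CE}\log(2dm_0M_2^2)$$
*with probability at least $0.99$ over $z_*$. Its running time is $e^{CE}\,\mathrm{poly}(d,\log(2m_0M_2^2))$.*

The guarantee is conditional on $z_*$. The same seed can therefore be reused for any number of conditionally independent samples, and returning the data point would not meet the bound in high dimension.

## 4 Analysis: Proofs of the Main Results

### 4.1 Proof of Theorem 1

Let $\rho=M_2/\Lambda+2+2\sqrt{\log(2/\epsilon)}$, and let $\Pi$ be the projection onto the centered ball of radius $\rho$. Define $\hat F(z)=\Pi(\mathbf y_K/\Lambda)$. Define $F(z)$ in the same way, with $s(\mathbf y_{k-1},v_{k-1})$ in place of $\hat s_k$ in (2.2). The next result, proved in Appendix A.1, contains all that we use about diffusions.

**Proposition 5.** *Under Assumptions 1 and 2:*

*(a) $F$ is 1-Lipschitz, and $\mathcal W_2(\mathcal L(\Lambda F(z)),p_0)\le3\Lambda\epsilon$ for $z\sim\gamma$.*

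*(b) There is a law $\nu$ on $\mathbb R^n$ with*
$$\mathrm{KL}(\nu\|\gamma)\le\tfrac12\mathcal E^2+\tfrac32\epsilon^2,\qquad \mathbb E_\nu\|\hat F-F\|^2\le\mathcal E^2+\epsilon^2.$$
*It can be sampled using one draw of $p_0$ and $K$ network evaluations.*

Let $\mathrm h_2$ be the binary entropy. The data processing inequality gives, for every measurable set $\mathcal S$,
$$\nu(\mathcal S)\log\frac1{\gamma(\mathcal S)}\le\mathrm{KL}(\nu\|\gamma)+\mathrm h_2(\nu(\mathcal S)). \tag{4.1}$$

#### 4.1.1 Completing the Proof of Theorem 1

The hypotheses give $\mathrm{KL}(\nu\|\gamma)\le\log2-\kappa/4$. For $r\ge2$, the set $\mathcal S=\{\|\hat F-F\|\le r\}$ has $\nu(\mathcal S)\ge1-2/r^2$. Choose $r=r(\kappa)$ so large that (4.1) yields $\log(1/\gamma(\mathcal S))\le\log2-\kappa/8$. Then $\gamma(\mathcal S)\ge\frac12+\frac\kappa{16}$.

Let $\chi=d\nu/d\gamma$. We have $1\le2\chi+2(1-\sqrt\chi)^2$ and $\mathbb E_\gamma(1-\sqrt\chi)^2\le\mathrm{KL}(\nu\|\gamma)$. Hence
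$$\mathbb E_\gamma\min\{\|\hat F-F\|^2,1\}\le2\,\mathbb E_\nu\|\hat F-F\|^2+2\,\mathrm{KL}(\nu\|\gamma)\le3\mathcal E^2+5\epsilon^2.$$

Apply Theorem 2 to $\hat F/r$ and $F/r$, with margin $\kappa/16$ and $\beta=\epsilon^2$. The sampler draws $z\sim\gamma$ and returns $\mathbf y=\Lambda r\tilde F(z)$. Then
$$\mathbb E\|\mathbf y-\Lambda F(z)\|^2\le C_\kappa\Lambda^2(\mathcal E^2+\epsilon^2),$$
and Proposition 5(a) gives the error bound. Each query costs $K$ network evaluations. Up to logarithmic factors, $K$ is $d/\epsilon^2$ and $n$ is $d^2/\epsilon^2$, which gives the stated count. ∎

### 4.2 Proof of Theorem 2

In this subsection $F$ is any 1-Lipschitz map and $\hat F$ is any measurable map. Write
$$e=\hat F-F,\qquad \delta=\mathbb E_\gamma\min\{\|e\|^2,1\},\qquad k_r(x)=\exp\Big(-\frac{\|x\|^2}{2r^2}\Big),\qquad \mu(r)=\mathbb E_\gamma k_r(e).$$

Given a seed $z$, we want a nearby seed $z'$ on which the oracle is as likely to be accurate as on a fresh seed. A short isotropic move will not do, since it does not escape a half-space. The next proposition achieves the goal without being able to evaluate $e$.

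**Proposition 6 (random self-reduction).** *Let $R'\ge R\ge12$ and $\beta\in(0,\frac12)$. There is a randomized map $z\mapsto z'$, computed with $n^7R^5\,\mathrm{polylog}(nR/\beta)$ queries to $\hat F$, with the following property for every 1-Lipschitz $F$ and every $a\in[12/R,1]$. Call $z$ $a$-regular if*
$$\mathbb P(\|z'-z\|>aR\mid z)\le a\quad\text{and}\quad\big|\mathbb E[k_r(e(z'))\mid z]-\mu(r)\big|\le a\ \text{ for } r\in\{R,R'\}.$$
*Then*
$$\gamma(z\text{ is not }a\text{-regular})\le Ca^{-3}\big(\delta\exp(-ca^2R)+\beta\big). \tag{4.2}$$

We also use the majority rule of Nemirovski and Yudin (1983). Given a finite weighted list of points and $r>0$, an *$r$-center* is a member of the list with more than half of the total weight within distance $2r$ of it. Suppose more than half of the weight lies within distance $r$ of some point $x$. Then an $r$-center exists. Moreover, every $r$-center is within $3r$ of $x$, because two majorities intersect. If there is no $r$-center, our algorithms use an arbitrary member of the list.

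#### 4.2.1 Completing the Proof of Theorem 2

Put $a=\kappa/8$, $L=\sqrt{2\log(8/\kappa)}$ and $R_j=2^j\cdot96/\kappa$ for $0\le j\le J$. We choose $J$ and an auxiliary parameter $\beta'$ at the end. For each $j$, apply Proposition 6 with $R=R'=R_j$ and parameter $\beta'$.

The hypothesis on $F$ gives $\mu(R_j)\ge\frac12+\kappa-\frac1{2R_j^2}\ge\frac12+\frac{7\kappa}8$. Also,
$$k_{R_j}(e)\le\mathbf 1\{\|e\|\le LR_j\}+\kappa/8.$$
Since $F$ is 1-Lipschitz, every $a$-regular $z$ therefore satisfies
$$\mathbb P\big(\|\hat F(z')-F(z)\|\le(L+1)R_j\mid z\big)\ge\tfrac12+\tfrac\kappa2.$$

Given $z$, draw $\lceil2\kappa^{-2}\log(1/\beta')\rceil$ independent copies of $\hat F(z')$, with equal weights. Take an $(L+1)R_j$-center, and let $\mathcal B_j$ be the ball of radius $r_j=3(L+1)R_j$ around it. By Hoeffding's inequality and (4.2),
$$q_j:=\mathbb P(F(z)\notin\mathcal B_j)\le C_\kappa\big(\delta\exp(-c_\kappa R_j)+\beta'\big).$$

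To compute $\tilde F(z)$, start from $\hat F(z)$ and project successively onto $\mathcal B_0,\dots,\mathcal B_J$, and finally onto the centered ball of radius $\rho$.

Projection onto a ball containing $F(z)$ does not increase the distance to $F(z)$, and leaves that distance at most the diameter. If all the balls contain $F(z)$, the final error is thus at most $\min\{\|e(z)\|,2r_0\}$. If the last ball that misses $F(z)$ has index $j<J$, the error is at most $2r_{j+1}$. It is always at most $2\rho$. Hence
$$\mathbb E\|\tilde F(z)-F(z)\|^2\le4r_0^2\delta+\sum_{j<J}4r_{j+1}^2q_j+4\rho^2q_J.$$

The series $\sum_jr_{j+1}^2\exp(-c_\kappa R_j)$ is bounded by a constant depending only on $\kappa$. Choose $J$ with $R_J$ of order $C_\kappa\log(\rho/\beta)$, so that the exponential part of $4\rho^2q_J$ is at most $\beta/2$. Then choose $\beta'=c_\kappa\beta/(\rho^2+R_J^2)$, so that the terms containing $\beta'$ sum to at most $\beta/2$. This gives both the error bound and the query count. ∎

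#### 4.2.2 Proof of Proposition 6

For a matrix $D$ with $\|D\|\le1$, write $S_D=(I-DD^\top)^{1/2}$. If $\xi,\zeta\sim\gamma$ are independent, then
$$\xi'=D\xi+S_D\zeta\sim\gamma,\qquad \mathbb E[\xi\mid\xi']=D^\top\xi',\qquad \mathbb E\|\xi'-\xi\|^2=2\operatorname{tr}(I-D). \tag{4.3}$$
The following lemma, proved in Section 4.2.3, finds the few directions that must be resampled.

**Lemma 7.** *Let $n\ge4$, $\lambda\in(0,\frac18]$ and $\beta\in(0,\frac12)$. Let $h$ be a measurable map from $\mathbb R^n$ to the unit ball of a separable Hilbert space. Using $O(n^5\lambda^{-4}\log\frac n{\lambda\beta})$ inner products $\langle h(\cdot),h(\cdot)\rangle$, a randomized procedure returns a matrix $A$ with $\|A\|\le1$ and $\operatorname{tr}(I-A)\le1/\lambda$. With probability at least $1-\beta$, simultaneously for all $\lambda$-Lipschitz maps $\varphi$ into the same unit ball,*
$$\big\|A^\top\mathbb E[\xi\,\langle h(\xi),\varphi(\xi)\rangle]\big\|^2\le25\lambda, \tag{4.4}$$
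$$\operatorname{tr}(I-A)\le4\lambda^{-1}\,\mathbb E\|h(\xi)-\varphi(\xi)\|^2, \tag{4.5}$$
*where the expectations are over $\xi\sim\gamma$.*

We also need a martingale inequality, proved in Appendix A.2.

**Lemma 8.** *Let $\mathcal M$ be a continuous vector-valued martingale on $[0,1]$ with $\mathcal M_0=0$ and $\langle\mathcal M\rangle_1\le q$. For $x>0$,*
$$\mathbb P\Big(\sup_t\|\mathcal M_t\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2q}\Big),\qquad \mathbb P(\|\mathcal M_1\|\ge x)\le\frac{8\,\mathbb E\langle\mathcal M\rangle_1}{x^2}\exp\Big(-\frac{x^2}{8q}\Big).$$

**The construction.** By appending independent Gaussian coordinates that $F$ and $\hat F$ ignore, we may assume $n\ge4+\log(1/\beta)$. The argument below remains valid when we condition only on the original coordinates.

Let $\Phi_r$ be a feature map of the Gaussian kernel, so that $\langle\Phi_r(x),\Phi_r(x')\rangle=k_r(x-x')$. Its values are unit vectors, and it is $1/r$-Lipschitz. Put $\Phi=(\Phi_R,\Phi_{R'})/\sqrt2$.

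Choose $\Delta$ so that $1/\Delta$ is a multiple of $n$, $1/\Delta=O(nR\log(nR/\beta))$, and
$$2n\Delta\log\frac2{\beta\Delta}\le\frac1R. \tag{4.6}$$
Let $t_j=j\Delta$ and $t_*=1-1/n$.

Given $z$, let $B$ be a Brownian bridge from $0$ to $z$ on $[0,1]$, and let $W$ be an independent Brownian motion. Define
$$dB'_t=A_t\,dB_t+S_{A_t}\,dW_t,\qquad B_0'=0,\qquad z'=B_1'.$$
Here $A_t=0$ for $t\ge t_*$. For $t\in[t_j,t_{j+1})$ with $t_j<t_*$, $A_t$ is the output of Lemma 7, run with fresh randomness and failure probability $\beta\Delta$, on
$$h_j(\xi)=\Phi\big(\hat F(B'_{t_j}+\sqrt{1-t_j}\,\xi)\big),\qquad\lambda_j=\frac{\sqrt{1-t_j}}R.$$
Only the values of the paths at grid times are needed. Each inner product takes two queries, and $\sum_j\lambda_j^{-4}\le R^4n/\Delta$. This gives the query count.

Now let $z\sim\gamma$, so that $B$ is a Brownian motion. Use the filtration generated by $B$ and $W$, with all the randomness of Lemma 7 included at time $0$. By Lévy's theorem, $B'$ is a Brownian motion in this filtration. All calls to Lemma 7 succeed with probability at least $1-\beta$. We will use the bound $\sum_j\Delta(1-t_j)^{-1/2}\le2$.

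**Bounding the displacement.** On $[0,t_*]$, the martingale $Z=B'-B$ satisfies $d\langle Z\rangle_t=2\operatorname{tr}(I-A_t)\,dt$. Therefore $\langle Z\rangle_{t_*}\le\sum_j2\Delta/\lambda_j\le4R$.

Stop $Z$ at the first failed call. For each successful call, apply (4.5) to
$$\varphi(\xi)=\Phi\big(F(B'_{t_j}+\sqrt{1-t_j}\,\xi)\big),$$
which is $\lambda_j$-Lipschitz. We have $\|\Phi\circ\hat F-\Phi\circ F\|^2\le2\min\{\|e\|^2,1\}$ and $B'_{t_j}+\sqrt{1-t_j}\,\xi\sim\gamma$. So the stopped martingale has expected quadratic variation at most $32R\delta$. Lemma 8 gives
$$\mathbb P(\|Z_{t_*}\|\ge aR/2)\le Ca^{-2}\delta\exp(-a^2R/128)+\beta.$$
The increment of $B'-B$ on $[t_*,1]$ is $\mathcal N(0,2I/n)$. Its norm exceeds $6\le aR/2$ with probability at most $\exp(-2n)\le\beta$. Thus
$$\mathbb P(\|z'-z\|>aR)\le Ca^{-2}\delta\exp(-ca^2R)+2\beta. \tag{4.7}$$

**Bounding the dependence on $z$.** Fix $r\in\{R,R'\}$ and put $\psi=k_r\circ e$. Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and let $G_t=\nabla P_{1-t}\psi(B_t')$. Itô's formula gives
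$$\psi(z')=\mu(r)+\mathcal M_1+\int_0^1\langle S_{A_t}G_t,dW_t\rangle,\qquad \mathcal M_t:=\int_0^t\langle A_s^\top G_s,dB_s\rangle.$$
Moreover, $\mathbb E\int_0^1\|G_t\|^2dt=\operatorname{Var}_\gamma\psi\le\mathbb E_\gamma(1-\psi)\le\delta$.

The process $W$ remains a Brownian motion when the whole path of $B$ is revealed at time $0$. So the $dW$ integral has conditional mean zero given $B$, and
$$\mathbb E[\psi(z')\mid z]-\mu(r)=\mathbb E[\mathcal M_1\mid z]. \tag{4.8}$$

We next show that $\langle\mathcal M\rangle_1$ is small. Write
$$\psi(B'_{t_j}+\sqrt{1-t_j}\,\xi)=\sqrt2\,\langle h_j(\xi),\varphi(\xi)\rangle,$$
where $\varphi$ is $(\Phi_R\circ F,0)$ or $(0,\Phi_{R'}\circ F)$ evaluated at the same point. Since $\nabla P_t\psi(x)=t^{-1/2}\mathbb E[\xi\,\psi(x+\sqrt t\xi)]$, (4.4) gives
$$\|A_{t_j}^\top G_{t_j}\|^2\le\frac{50}{R\sqrt{1-t_j}}$$
for each successful call. If all calls succeed, then $\sum_j\Delta\|A_{t_j}^\top G_{t_j}\|^2\le100/R$.

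Between grid times, $dG_t=\nabla^2P_{1-t}\psi(B_t')\,dB_t'$. The Frobenius norm of
$$\nabla^2P_t\psi(x)=t^{-1}\mathbb E[(\xi\xi^\top-I)\psi(x+\sqrt t\xi)]$$
is at most $1/t$, by Bessel's inequality and $0\le\psi\le1$. Apply the first part of Lemma 8 on each grid interval and take a union bound. With probability at least $1-\beta$,
$$\sum_{t_j<t_*}\Delta\sup_{t_j\le t\le t_{j+1}}\|G_t-G_{t_j}\|^2\le2\Delta\log\frac2{\beta\Delta}\int_0^{t_*}\frac{dt}{(1-t)^2}\le\frac1R,$$
where the last step uses (4.6). Consequently $\langle\mathcal M\rangle_1\le q:=202/R$ with probability at least $1-2\beta$.

Let $\sigma$ be the first time at which $\langle\mathcal M\rangle$ exceeds $q$, capped at $1$. Then
$$\mathbb E(\mathcal M_1-\mathcal M_\sigma)^2\le\mathbb E\int_\sigma^1\|G_t\|^2dt=\mathbb E\big(\psi(B_1')-P_{1-\sigma}\psi(B'_\sigma)\big)^2\le\mathbb P(\sigma<1)\le2\beta.$$
Hence $|\mathbb E[\mathcal M_1-\mathcal M_\sigma\mid z]|>a/2$ has probability at most $8\beta/a^2$. For the stopped part, Jensen's inequality and Lemma 8 give
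$$\mathbb P\Big(|\mathbb E[\mathcal M_\sigma\mid z]|>\frac a2\Big)\le\frac4a\,\mathbb E\Big(|\mathcal M_\sigma|-\frac a4\Big)_+\le\frac4a\int_{a/4}^\infty\frac{8\delta}{x^2}\exp\Big(-\frac{x^2}{8q}\Big)dx\le\frac{128\delta}{a^2}\exp\Big(-\frac{a^2}{128q}\Big).$$
Together with (4.8), these bounds control the second condition of regularity. Markov's inequality and (4.7) control the first. This proves (4.2). ∎

#### 4.2.3 Proof of Lemma 7

Define $T_Dh(\xi)=\mathbb E_\zeta h(D\xi+S_D\zeta)$. These operators are contractions on $L_2(\gamma)$, and $T_{D'}T_D=T_{DD'}$.

Let $\mathsf N$ be the number operator, which multiplies Hermite polynomials of degree $k$ by $k$. For a unit vector $u$, let $\mathsf N_u$ be the number operator in direction $u$. In a Hermite basis adapted to $u$ both are diagonal, and
$$0\le\mathsf N_u\le\mathsf N,\qquad T_{e^{-t}I}=e^{-t\mathsf N},\qquad T_{\exp(-tuu^\top)}=e^{-t\mathsf N_u},\qquad \langle w,\mathsf N_uw\rangle_{L_2}=\|\partial_uw\|_{L_2}^2.$$

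**The procedure.** Put $\tau=\lambda/n^2$ and start from $A=I$. For the current $A$, let $D=e^{-1/n}A$ and $w=T_Dh$. Define the symmetric matrix $\Gamma$ by $u^\top\Gamma u=\|\partial_uw\|^2_{L_2}$. Gaussian integration by parts gives
$$\Gamma=\mathbb E\Big[\big\langle h(D\xi+S_D\zeta),h(D\xi+S_D\zeta')\big\rangle\,Q^\top\zeta\,\zeta'^\top Q\Big],\qquad Q=S_D^{-1}D,$$
where $\xi,\zeta,\zeta'\sim\gamma$ are independent. Estimate $\Gamma$ by a symmetrized sample mean $\hat\Gamma$, using fresh samples.

If the top eigenvalue of $\hat\Gamma$ is at most $2\lambda$, or $\lfloor1/(\tau\lambda)\rfloor$ updates have been made, return $A$. Otherwise take a top unit eigenvector $u$, replace $A$ by $A\exp(-\tau uu^\top)$, and repeat.

Each update preserves $\|A\|\le1$ and raises $\operatorname{tr}(I-A)$ by $(1-e^{-\tau})u^\top Au\le\tau$. So $\operatorname{tr}(I-A)\le1/\lambda$ always holds.

Since $\|Q\|^2\le1/(e^{2/n}-1)\le n/2$, the quadratic form of one sample at a unit vector has sub-exponential norm $O(n)$. Apply Bernstein's inequality on a $\frac14$-net of the sphere of size at most $9^n$. With
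$$O\Big(n^2\lambda^{-2}\big(n+\log\tfrac n{\lambda\beta}\big)\Big)$$
samples per round, all $O(n^2\lambda^{-2})$ rounds satisfy $\|\hat\Gamma-\Gamma\|\le\lambda$ with probability at least $1-\beta$. We work on this event.

**Each update lowers the energy.** An update replaces $w$ by $e^{-\tau\mathsf N_u}w$, where $u^\top\Gamma u\ge\lambda$. Since $w=e^{-\mathsf N/n}T_Ah$, we have $\|\mathsf N_uw\|_{L_2}\le\|\mathsf Nw\|_{L_2}\le n/2$. Using $1-e^{-2x}\ge2x-2x^2$, we obtain
$$\|w\|_{L_2}^2-\|e^{-\tau\mathsf N_u}w\|^2_{L_2}\ge2\tau\lambda-\tau^2n^2/2\ge\tau\lambda.$$
The initial function $w_0=e^{-\mathsf N/n}h$ has $\|w_0\|_{L_2}\le1$. The eigenvalue test must therefore hold when the procedure returns, since otherwise one more update would make the energy negative. For the final $A$ and $w=T_Aw_0$,
$$\|\Gamma\|\le3\lambda,\qquad\lambda\operatorname{tr}(I-A)\le\|w_0\|^2_{L_2}-\|w\|_{L_2}^2. \tag{4.9}$$

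**Proof of (4.5).** The map $\varphi_0=e^{-\mathsf N/n}\varphi$ is $\lambda$-Lipschitz, and $\|w_0-\varphi_0\|_{L_2}\le\|h-\varphi\|_{L_2}$. Let $\xi'=A\xi+S_A\zeta$. As $w(\xi)=\mathbb E[w_0(\xi')\mid\xi]$ is the best predictor of $w_0(\xi')$ from $\xi$,
$$\|w_0\|_{L_2}^2-\|w\|_{L_2}^2\le\mathbb E\|w_0(\xi')-\varphi_0(\xi)\|^2\le2\|h-\varphi\|_{L_2}^2+4\lambda^2\operatorname{tr}(I-A).$$
Now use (4.9) and $4\lambda^2\le\lambda/2$.

**Proof of (4.4).** Let $\xi'=D\xi+S_D\zeta$, and let $u$ be a unit vector. By (4.3),
$$u^\top D^\top\mathbb E[\xi'\langle h(\xi'),\varphi(\xi')\rangle]=\mathbb E\big[\langle u,\xi\rangle\langle w(\xi),\varphi(\xi)\rangle\big]+\mathbb E\big[\langle u,\xi\rangle\langle h(\xi'),\varphi(\xi')-\varphi(\xi)\rangle\big].$$
The first term equals $\mathbb E\,\partial_u\langle w,\varphi\rangle$, so its absolute value is at most $\sqrt{3\lambda}+\lambda$. The absolute value of the second is at most
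$$\lambda\sqrt{2\operatorname{tr}(I-D)}\le\lambda\sqrt{2(1+1/\lambda)}.$$
For $\lambda\le\frac18$ the sum is at most $3.6\sqrt\lambda$. Since $A=e^{1/n}D$ and $3.6\,e^{1/4}<5$, (4.4) follows. ∎

### 4.3 Proof of Proposition 3

Let $p_0$ be Gaussian and let $q$ be a finite Gaussian mixture. Put $q_v=q*\mathcal N(0,vI)$ and use the network $\hat s(\cdot,v)=\nabla\log q_v$. De Bruijn's identity reads
$$\frac d{dv}\mathrm{KL}(\pi_v\|q_v)=-\tfrac12\mathbb E_{\pi_v}\|\hat s-s\|^2.$$
By (2.1), it follows that $\mathcal E^2\le2\,\mathrm{KL}(p_0\|q)$.

(a) Take $p_0=\mathcal N(0,I)$ and $q=(1-w)p_0+w\,\mathcal N(0,I/4)$. Then $\mathcal E^2\le-2\log(1-w)\le4w$. Gaussian concentration gives
$$q(\|x\|\le0.6\sqrt d)\ge w(1-e^{-cd}),\qquad p_0(\|x\|\le0.9\sqrt d)\le e^{-cd}.$$
Every coupling therefore moves mass at least $w/2$ by a distance at least $0.3\sqrt d$.

(b) Take $q=\mathcal N(0,I)$ and the targets $\mathcal N(\pm ru,I)$, where $\|u\|=1$. Both have $\mathcal E\le r$, and they are at distance $2r$. The output law of a sampler is the same for both, so the triangle inequality applies.

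(c) Take the targets $\mathcal N(0,I)$ and $\mathcal N(0,I/4)$, and let $q$ be their equal mixture. Both have $\mathrm{KL}(p_0\|q)\le\log2$, and they are at distance $\sqrt d/2$. Conclude as in (b). ∎

### 4.4 Proof of Theorem 4

Take $F,\hat F,\rho,\nu$ from Section 4.1 and draw $z_*\sim\nu$. The accurate seeds may now be a small minority, but $z_*$ is likely to be one of them. We will follow the value of $F$ along a path from $z_*$ to a fresh seed.

Both $\mathrm{KL}(\nu\|\gamma)$ and $\mathbb E_\nu\|e\|^2$ are at most $E$. So (4.1) gives
$$\nu(\mathcal S)\log(1/\gamma(\mathcal S))\le2E. \tag{4.10}$$
Taking $\mathcal S=\{\|e\|^2\le2E\}$ shows that $\mu(r)\ge\alpha:=\exp(-5E)$ for $r\ge\sqrt{2E}$. Set
$$a=\frac{\alpha}{1000},\qquad J=\lceil125E\rceil,\qquad \beta=(n\rho)^{-C_1}\exp(-C_1E),\qquad R_j=1000^j\exp(C_2E)\log(n\rho).$$
Here $C_1$, and then $C_2$, are sufficiently large absolute constants. *Level $j$* refers to Proposition 6 with $(R,R')=(R_j,R_{j+1})$, and *regular* means $a$-regular. Each Monte Carlo step below uses $\lceil a^{-2}\log(4/\beta)\rceil$ copies of $z'$. Its empirical means of $[0,1]$-valued variables are then accurate to within $a$, except with probability $\beta$.

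**Choosing a level.** Suppose that $z_*$ is regular at levels $0,\dots,J$ and that $\|e(z_*)\|\le aR_0$. Let $\hat\mu_j$ be the empirical mean of $k_{R_j}(\hat F(z')-\hat F(z_*))$, with $z'$ drawn from $z_*$ at level $j$. Since $k_r$ is $1/r$-Lipschitz,
$$|\hat\mu_j-\mu(R_j)|\le5a\le\mu(R_j)/200.$$
Because $\hat\mu_0\ge\alpha/2$ and $\hat\mu_J\le1$, some $j<J$ has $\hat\mu_{j+1}\le1.05\,\hat\mu_j$. Select the first such $j$, or $j=0$ if there is none. Write $R=R_j$, $R'=1000R$ and $\mu=\mu(R)$. Then $\mu(R')\le1.1\mu$.

**Refining an estimate.** Let $z$ be regular at this level, and suppose that a known point $x$ satisfies $\|x-F(z)\|\le13R$. Draw copies of $\hat F(z')$ and give each the weight
$$\omega=\exp(-\|\hat F(z')-x\|^2/R'^2).$$
We claim that a $4R$-center of this list is within $12R$ of $F(z)$.

Where $\|e\|>3R$, we have $k_R(e)\le0.02\,k_{R'}(e)$. Also $k_R\le k_{R'}$ everywhere. Regularity therefore gives
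$$\mathbb E\big[k_{R'}(e(z'))\,\mathbf 1\{\|e(z')\|>3R\}\mid z\big]\le\frac{0.1\mu+2a}{0.98}\le0.105\mu.$$
It follows that the event $\mathcal G=\{\|z'-z\|\le R,\ \|e(z')\|\le3R\}$ has conditional probability at least $0.89\mu$. On $\mathcal G$ we have $\|\hat F(z')-F(z)\|\le4R$ and $\omega\ge0.99$.

Whenever $\|z'-z\|\le R$, the vector $\hat F(z')-x$ differs from $e(z')$ by at most $14R$. The inequality $\|y+y'\|^2\ge\frac12\|y\|^2-\|y'\|^2$ then gives $\omega\le1.01\,k_{R'}(e(z'))$. Hence
$$\mathbb E[\omega\mathbf 1_{\mathcal G}\mid z]\ge0.88\mu,\qquad\mathbb E[\omega\mathbf 1_{\mathcal G^c}\mid z]\le0.11\mu.$$
So $\mathcal G$ carries a majority of the empirical weight, which proves the claim.

**Following a path.** Draw a fresh $z\sim\gamma$. Put $N=\lceil10\sqrt{n+\log(1/\beta)}\rceil$ and
$$z_i=\cos\Big(\frac{\pi i}{2N}\Big)z_*+\sin\Big(\frac{\pi i}{2N}\Big)z,\qquad0\le i\le N.$$
Starting from $x=\hat F(z_*)$, apply the refinement at $z_1,\dots,z_N$ in turn, each time replacing $x$ by the center found. Return $\mathbf y=\Lambda\Pi(x)$.

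If $\|z_*\|,\|z\|\le0.3N$, then consecutive seeds are within distance $1\le R$. If all of them are also regular, induction shows that the final $x$ is within $12R$ of $F(z)$.

Let $\mathcal X$ be the event that one of these norm bounds fails, or that some $z_i$ is not regular at some level $j\le J$. If $z_*$ had law $\gamma$, each $z_i$ would too. By (4.2) and our choice of constants, $\mathcal X$ would then have probability at most
$$CNJa^{-3}\big(\exp(-ca^2R_0)+\beta\big)\le\rho^{-2}\exp(-400E).$$
The set of $z_*$ with $\mathbb P(\mathcal X\mid z_*)>\rho^{-2}$ thus has $\gamma$-measure at most $\exp(-400E)$. By (4.10), it has $\nu$-measure at most $1/200$. Markov's inequality also gives $\nu(\|e\|>aR_0)\le1/200$.

For every other $z_*$, the event $\mathcal X$ and the Monte Carlo failures have total conditional probability at most $2\rho^{-2}$. Therefore
$$\mathbb E\big[\|\mathbf y-\Lambda F(z)\|^2\mid z_*\big]\le\Lambda^2(144R_J^2+8).$$
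Since $R_J\le\exp(CE)\log(2dm_0M_2^2)$, Proposition 5(a) gives the error bound. The running time follows from Proposition 6. ∎

## 5 Conclusion and Future Work

For strongly log-concave data and their log-Lipschitz perturbations, the training loss alone yields a dimension-free Wasserstein guarantee in polynomial time. The guarantee has the optimal order in the loss and holds up to the exact threshold $\mathcal E^2=2\log2$. Neither accuracy along the iterates nor regularity of the network is needed.

We have not optimized the running time, and it remains open how close it can come to the cost of one reverse run. We also do not know whether the factor $e^{CE}\log d$ in Theorem 4 can be replaced by $O(\sqrt E)$. Finally, our method needs the exact sampler to be Lipschitz in its noise, so data satisfying only a logarithmic Sobolev inequality would require a further idea.

## Appendix A. Additional Technical Proofs

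### A.1 Proof of Proposition 5

**The Lipschitz constant.** We use the covariance bound of Brigati and Pedrotti (2025). It states that a density proportional to $e^{-U-H}$, with $U$ $\alpha$-strongly convex and $H$ $\ell$-Lipschitz, has covariance at most $(\alpha^{-1/2}+\ell/\alpha)^2I$. Infinite values of $U$ are covered by approximating $U-\frac\alpha2\|\cdot\|^2$ by its Moreau envelopes.

Apply this bound to the law of $\mathbf x_0$ given $\mathbf x_0+\sqrt v\,\xi=x$, with $\alpha=m_0+1/v$. Since $\nabla s=-I/v+\mathrm{Cov}/v^2$, we obtain
$$-\frac Iv\preceq\nabla s(x,v)\preceq\Big(-\frac{m_0}{1+m_0v}+r(v)\Big)I,\qquad r(v):=\frac{\ell^2}{(1+m_0v)^2}+\frac{2\ell}{\sqrt v\,(1+m_0v)^{3/2}}.$$
The function $r$ is decreasing, and $\bar r:=\int_0^\infty r=\ell^2/m_0+4\ell/\sqrt{m_0}$.

As $v_k\ge v_{k-1}/2$, the map $x\mapsto x+\eta_ks(x,v_{k-1})$ has Lipschitz constant at most
$$\frac{1+m_0v_k}{1+m_0v_{k-1}}\exp\big(2\eta_kr(v_{k-1})\big).$$
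Since $m_0v_K\le1$, the product of these constants over steps $k+1,\dots,K$ is at most $2e^{2\bar r}/(1+m_0v_k)$. Let $\mathbf y_K^*$ be the output of the exact-score recursion. By Cauchy–Schwarz, its squared Lipschitz constant in the seed is at most
$$4e^{4\bar r}\Big(\frac{v_0}{(1+m_0v_0)^2}+\sum_{k=1}^K\frac{2\eta_k}{(1+m_0v_k)(1+m_0v_{k-1})}\Big)\le4e^{4\bar r}\Big(\frac1{4m_0}+\frac2{m_0}\Big)=\Lambda^2.$$
Thus $F$ is 1-Lipschitz.

**The discretization error.** The following computation is standard; compare Benton et al. (2024). Let $X_v$ be a Brownian motion started from $\mathbf x_0$, and let $\mathcal I(v)=\mathbb E\|s(X_v,v)\|^2\le d/v$. For $v'<v$,
$$\mathbb E[X_{v'}\mid X_v]=X_v+(v-v')s(X_v,v),\qquad\mathbb E[s(X_{v'},v')\mid X_v]=s(X_v,v). \tag{A.1}$$
In particular $\mathcal I$ is nonincreasing. Since $\eta_k=\eta v_k$, summation by parts gives
$$\sum_{k=1}^K\eta_k\big(\mathcal I(v_k)-\mathcal I(v_{k-1})\big)\le\eta d\big(1+\log(v_0/v_K)\big)\le\epsilon^2. \tag{A.2}$$
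The same bound holds for the sum over $0\le k\le K-1$, with $v_{-1}=(1+\eta)v_0$.

By de Bruijn's identity, the conditional differential entropy of $X_{v_k}$ given $X_{v_{k-1}}$ is $\frac d2\log(2\pi e\eta_k)-\frac12\int_{v_k}^{v_{k-1}}\mathcal I$. By (A.1), the expected trace of its conditional covariance is $\eta_kd-\eta_k^2\mathcal I(v_{k-1})$. The expected KL divergence of this conditional law from the exact-score Euler kernel is therefore
$$\frac12\int_{v_k}^{v_{k-1}}\big(\mathcal I(v)-\mathcal I(v_{k-1})\big)dv.$$
By convexity, $\mathrm{KL}(\pi_{v_0}\|\mathcal N(0,v_0I))\le M_2^2/(2v_0)=\epsilon^2/2$. The chain rule and (A.2) now show that the law of $(X_{v_k})_{k\le K}$ has divergence at most $\epsilon^2$ from the law of the exact-score chain.

**Proof of (a).** The recursion is a bijection between paths and noise sequences $(\xi_k)$. So there is a seed law $\nu^*$ with $\mathrm{KL}(\nu^*\|\gamma)\le\epsilon^2$ under which $\mathbf y_K^*\sim\pi_{v_K}$. Talagrand's (1996) inequality $\mathcal W_2^2(\nu^*,\gamma)\le2\,\mathrm{KL}(\nu^*\|\gamma)$ gives, for a Gaussian seed,
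$$\mathcal W_2(\mathcal L(\mathbf y_K^*),p_0)\le\sqrt2\,\Lambda\epsilon+\sqrt{dv_K}\le2\Lambda\epsilon.$$
In particular $\mathbb E\|\mathbf y_K^*\|\le M_2+2\Lambda$. By Gaussian concentration and the choice of $\rho$,
$$\mathbb E(\|\mathbf y_K^*\|-\Lambda\rho)_+^2\le2\Lambda^2\exp(-2\log(2/\epsilon))\le\Lambda^2\epsilon^2.$$
The projection therefore adds at most $\Lambda\epsilon$.

**Proof of (b).** Set $\mathbf y_k=X_{v_k}$, draw $(U_k,\zeta_k)$ independently, and solve $\mathbf y_0=\sqrt{v_0}\,\xi_0$ and (2.2) for $(\xi_k)$. Let $\nu$ be the law of the resulting seed.

For any seed, put $u_k=\sqrt{\eta_k}\,(\hat s_k-s(\mathbf y_{k-1},v_{k-1}))$. Running the exact-score recursion with $\xi_k+u_k$ in place of $\xi_k$ reproduces the learned iterates. Since $F$ is 1-Lipschitz, $\|\hat F-F\|^2\le\sum_k\|u_k\|^2$.

Under $\nu$ and given $U_k$, the pair $(\mathbf y_{k-1},\mathbf y_{k-1}+\sqrt{U_k}\zeta_k)$ has the law of $(X_{v_{k-1}},X_{v_{k-1}+U_k})$. The second identity in (A.1) removes the cross term in $\mathbb E_\nu\|u_k\|^2$, so
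$$\mathbb E_\nu\|u_k\|^2=\int_{v_{k-1}}^{v_{k-1}+\eta_k}\Big(\mathbb E_{\pi_v}\|\hat s-s\|^2+\mathcal I(v_{k-1})-\mathcal I(v)\Big)dv.$$
The $k$-th interval lies in $[v_{k-1},v_{k-2}]\subset[0,v(T)]$, so the intervals do not overlap. By (2.1) and the shifted form of (A.2), $\sum_k\mathbb E_\nu\|u_k\|^2\le\mathcal E^2+\epsilon^2$.

Finally, by (A.1) the exact-score Euler kernel has the correct conditional mean. Shifting its mean by $\sqrt{\eta_k}\,u_k$ thus adds exactly $\frac12\|u_k\|^2$ to the conditional divergence. The chain rule gives
$$\mathrm{KL}(\nu\|\gamma)\le\epsilon^2+\tfrac12\sum_k\mathbb E_\nu\|u_k\|^2\le\tfrac12\mathcal E^2+\tfrac32\epsilon^2.$$
∎

### A.2 Proof of Lemma 8

The first bound follows the argument of Pinelis (1994). For $b>0$, the Hessian of $y\mapsto\cosh(b\|y\|)$ is at most $b^2\cosh(b\|y\|)I$. By Itô's formula, $\cosh(b\|\mathcal M_t\|)\exp(-b^2\langle\mathcal M\rangle_t/2)$ is a nonnegative supermartingale started at $1$. The maximal inequality with $b=x/q$ gives the first bound.

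For the second, $\|\mathcal M\|$ reaches $x/2$ with probability at most $4\,\mathbb E\langle\mathcal M\rangle_1/x^2$, by Doob's inequality. Apply the first bound conditionally at that hitting time. The martingale then moves a further $x/2$ with conditional probability at most $2\exp(-x^2/(8q))$. Multiplying the two bounds gives the result. ∎
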